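# In the plane, a discrete distribution can share its Tukey depth with an almost absolutely continuous one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ be an absolutely continuous distribution on the plane and let $\varepsilon>0$. We construct a distribution $Q$ within total variation distance $\varepsilon$ of $R$, and a distribution $P$ concentrated on a countable set, whose Tukey depths agree at every point. One can never take $\varepsilon=0$: if a planar distribution has the depth of an atomless one, then its atoms carry at most half of its mass.

*Key words and phrases:* Tukey depth, random Tukey depth, characterization, discrete distributions, Radon transform.

*A.M.S. subject classification:* 62H05, 44A12.

## 1 Introduction

The Tukey depth [10] of a point $x$ with respect to a finite measure $P$ on $\mathbb R^p$ is
$$D(x,P)=\inf\{P(H): H \text{ a closed halfspace},\ x\in\partial H\}.$$
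We call $P$ *discrete* if it is concentrated on a countable set, not necessarily closed.

Struyf and Rousseeuw [9] proved that the depth separates empirical distributions, and Koshevoy [2] that it separates finitely supported ones (see also [3]). Cuesta-Albertos and Nieto-Reyes [1, Theorem 2.6] stated an extension with two new features: there may be infinitely many atoms, and only one of the two distributions has to be discrete. The second feature means that discreteness can be read from the depth. This is the assertion that we examine.

The depth does not characterize arbitrary distributions: Nagy [6] found different absolutely continuous laws with a common depth. The example closest to ours appears in [5, Section 2.2] and [4, Example 2]. It consists of two finite measures with the same depth, one with a single atom and the other with none. Neither is discrete. Laketa and Nagy [4] list the finitely atomic measures, but not all discrete ones, among those known to be characterized.

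We prove that, for every distribution $R$ on $\mathbb R^2$ with a smooth compactly supported density and every $\varepsilon>0$, some distribution $Q\ge(1-\varepsilon)R$ has the depth of a discrete distribution (Theorem 2.6). Hence every absolutely continuous planar law, the Gaussian for instance, acquires the depth of a discrete law after an arbitrarily small correction. The correction cannot be omitted (Theorem 2.9).

In particular, with the above meaning of discreteness, [1, Theorem 2.6] fails for every $p\ge2$. So does [1, Theorem 2.3], on the random Tukey depth, for infinitely many directions. The case of finitely many directions is not affected. The argument in [1] breaks down at its Lemma 2.2, which bounds a drop in depth at $x$ by the mass of $x$. For the uniform law on the vertices of a triangle, the midpoint of a side has mass $0$ and depth $1/3$, and is a limit of points of depth $0$.

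Our construction starts from $P=Q$ and turns the continuous part of $P$ into atoms, one thin vertical slice at a time. A little mass, common to both measures, is arranged on two distant vertical segments. It steers the nearly minimizing halfplanes to positions where the error made by discretizing a slice can be cancelled exactly. An arithmetic choice of the slices allows the same small mass to serve all of them.

## 2 Main Results

Points of the plane are written $x=(t,y)$. We put $N(x)=|t|+|y|$ and $B_r=\{N\le r\}$. Halfplanes are closed unless stated otherwise. A non-vertical line, with slope $s$, bounds halfplanes of two *types*, lower and upper. They are *flat* if $|s|<3/2$. All other halfplanes are *steep*. For a signed measure, $\|\nu\|=\sup\{|\nu(H)|:H\text{ flat}\}$. The atomless part of $P$ is $P^c$. We use freely that $D(\cdot,P)$ is upper semicontinuous.

The fractional part of $u$ is $\{u\}$, and $U(u)=1-\{u\}\in(0,1]$. A *cut-off* is a smooth compactly supported function with values in $[0,1]$ which vanishes to infinite order at each of its zeros.

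Two operations on vertical lines will be used.

* To *put* a compactly supported function $\Phi$ on the line is to add the signed measure with distribution function $\Phi$. A lower halfplane whose boundary crosses the line at height $a$ gains $\Phi(a)$, and an upper one gains $-\Phi(a-)$.
* To *spread* a smooth measure $v(y)dy$ on $\{t=t_0\}$ with width $\rho$ is to replace it by the planar density $k_\rho(t-t_0)v(y)$. Here $k_\rho$ is the probability density proportional to $(1+t^2/\rho^2)^{-2}$ times a fixed even cut-off, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. The masses of flat halfplanes change by $O(\rho^2)$.

We need five auxiliary results. The first rests on the Fourier slice theorem (see [7]). In it, $(a,s)$ stands for the line $y=a+st$.

**Lemma 2.1** *(a) Let $F(a,s)$ be a Schwartz function vanishing for $|s|\ge2$. There is a continuous signed density $f$ which gives mass $F(a,s)$ to the lower halfplane of $(a,s)$, and mass $0$ to the plane and to vertical halfplanes. It satisfies $|f|\le C_F(1+N)^{-3}$, where $C_F\to0$ as $F\to0$ in the Schwartz space.*

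*(b) Let $\varphi$ be smooth and $1$-periodic. Let $\Psi$ be smooth, with compact support in $O\times(-2,2)$ for an open set $O$, and suppose that*
$$\sup_a\int|\partial_s^m\Psi(a,s)|\,ds\le\tau\sigma^{1-m},\qquad m=0,4 .$$
*As $\eta\to0$, the density associated with $F=\eta\Psi(a,s)\varphi(a/\eta)$ satisfies*
$$|f(t,y)|\le C_\varphi\,\tau\,k_{\eta/\sigma}(t)1_O(y)+o(1)(1+N)^{-3},$$
*where $C_\varphi$ depends only on $\varphi$.*

PROOF.- (a) Let $\hat F$ be the Fourier transform in $a$. Define $\hat f(\xi,\lambda)=i\lambda\hat F(\lambda,-\xi/\lambda)$, with $\hat f(\xi,0)=0$. This function is supported in $|\xi|\le2|\lambda|$. Its derivatives of order $m\le4$ are bounded by $C|\lambda|^{1-m}(1+|\lambda|)^{-10}$, with $C$ controlled by finitely many seminorms of $F$. In a smooth dyadic decomposition, the frequencies of size $2^j$ therefore contribute at most $C2^{3j}(1+2^j)^{-10}(1+2^jN)^{-4}$ to $|f|$. Summing over $j\in\mathbb Z$ gives the bound. The slice theorem gives $\int f(t,a+st)dt=\partial_aF$ and $\int f(t,y)dy=0$.

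(b) Let $\varphi_k$ be the Fourier coefficients of $\varphi$ and $\lambda_k=2\pi k/\eta$, so that $\hat F=\eta\sum_k\varphi_k\hat\Psi(\lambda-\lambda_k,s)$. Drop the term $k=0$ and multiply the others by $\omega(\lambda/\lambda_k)$, where $\omega$ is a cut-off supported in $[\frac12,2]$ and equal to $1$ near $1$. The discarded part tends to $0$ in the Schwartz space, and (a) applies to it. The $k$-th remaining term gives
$$f_k(t,y)=\frac{i\eta\varphi_k}{4\pi^2}\iint\lambda|\lambda|\,\omega(\lambda/\lambda_k)\hat\Psi(\lambda-\lambda_k,s)e^{i\lambda(y-st)}\,d\lambda\,ds .$$
Integrate by parts $m$ times in $s$, and write the integral in $\lambda$ as a convolution. For $m=0,4$ we get
$$|f_k|\le Ck^2|\varphi_k|\frac{\eta^{m-1}}{|t|^{m}}\iint|\partial_s^m\Psi(y-st-u,s)|\frac{|\lambda_k|\,du\,ds}{(1+|\lambda_ku|)^{10}} .$$
These bounds are summable in $k$. Let $\Sigma$ be the projection of $\operatorname{supp}\Psi$ on the $a$-axis, and let $0<c\le\operatorname{dist}(\Sigma,O^c)$. Choose $t_0\le\min(\frac12,\frac c4)$ so small that the integral in $s$ is at most $2\tau\sigma^{1-m}$ for $|t|\le t_0$.

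For $|t|\le t_0$ and $y\in O$, the smaller of the two bounds gives the main term. If $\operatorname{dist}(y,\Sigma)\ge\max(c,4|t|)$, the bound with $m=0$ is $O(\eta^8\operatorname{dist}(y,\Sigma)^{-9})$. At all other points $|t|\ge t_0$ and $N=O(|t|)$, and the bound with $m=4$ is $O(\eta^3t^{-4})$. •

We record a consequence of (a). Suppose that $\mu(dt)v(y)dy$, with $v$ a cut-off, is replaced by $\mu'(dt)v(y)dy$. Suppose also that $\mu'$ has the same mass as $\mu$ and tends weakly to it within a bounded interval. For $|s|\le2$, the change in the mass of lower halfplanes has bounded support and tends to $0$ with all its derivatives. Multiplying it by a cut-off in $s$, we obtain:

**(M)** *The effect of such a move on flat halfplanes can be cancelled exactly by adding a signed density which is $o(1)(1+N)^{-3}$.*

Next we choose the starting measure. The segments $W^\pm(T)=\{\pm T\}\times[-1.8T,1.8T]$ will be called *walls*.

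**Lemma 2.2** *Let $R$ be a probability with a smooth compactly supported density, and let $\varepsilon>0$. In suitable affine coordinates there are a measure $Q_0\ge R$, a number $\delta>0$ and a positive non-increasing function $h_0$ with the following properties. Let $\mathcal Q$ be the class of measures $Q\ge Q_0$ with $(Q-Q_0)\{N\ge r\}\le h_0(r)$ for all $r\ge0$, and let $\bar D=\sup_{Q\in\mathcal Q}D(\cdot,Q)$.*

*(i) The members of $\mathcal Q$ have mass at most $1+\varepsilon$. The measure $Q_0$ has a smooth density bounded below by $c(1+N)^{-3}$, and $Q_0(H)$ depends smoothly on the non-vertical halfplane $H$.*

*(ii) $\sup\bar D<Q_0(\mathbb R^2)/2$, and $\bar D$ vanishes at infinity.*

*(iii) For each $r$, $Q_0(H)-\bar D(x)$ has a positive lower bound over the steep $H$ meeting $B_r$ and the $x$ within distance $\delta$ of $H$.*

*(iv) For each large $T$, it also has a positive lower bound over the $x\in W^\pm(T)\cap\partial H$ for which $\partial H$ meets $B_{T/2}$ or passes within $T/100$ of $W^\mp(T)$.*

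PROOF.- Put $\beta=\varepsilon/5$. Arrange that the first marginal of $R$ has median $0$ and lies in $[-1,1]$. Then rescale $y$ so that $R$ lies in $|y|\le\delta$. Here $o(1)$ refers to $\delta\to0$.

Let $h$ be smooth, non-increasing and equal to $1$ on $[0,10]$, with $\sqrt r\,h(r)$ non-decreasing and eventually constant. Take the measure which gives mass $h(r)$ to the part $N\ge r$ of each of the four half-diagonals. Let $S$ be a smooth average of its rotations by angles at most $\delta$. Let $S'$ consist of two smooth bumps, each of mass $1/20$ and radius $1/100$, at $(\pm1,-6/5)$. Define
$$Q_0=R+\beta(S+S')+\delta(1+|x|^2)^{-3/2}dx,\qquad h_0=c_0\beta h,$$
with $c_0\le1/100$ fixed below. Derivatives of order $m$ of the density are $O(N^{-5/2-m})$, and (i) follows.

Write $H=\{\langle u,\cdot\rangle\ge b\}$ with $\max|u_i|=1$. Put $v=\min|u_i|$ and $g(v)=\sqrt{(1+v)/2}+\sqrt{(1-v)/2}$. Then $g\ge1$, with equality only at $v=1$, and $g>1.32$ for steep $H$. Since $h(r/c)\ge\sqrt c\,h(r)$ for $c\le1$,
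$$S(H)\ge(g(v)-o(1))\,h(b_+).\tag{1}$$
Call $H$ *diagonal* if $v=1$ and $b\ge\sqrt\delta$. For such $H$, the two half-diagonals parallel to $\partial H$ contribute to $S(H)$ at most $2h(cb/\delta)=o(h(b))$. Hence, for $Q\in\mathcal Q$,
$$Q(H)\le R(H)+\beta S'(H)+(1+c_0+o(1))\beta h(b).\tag{2}$$

If $N(x)\ge\sqrt\delta$, apply (2) with $b=N(x)$. This shows that $\bar D(x)\le\frac12+1.2\beta$ and that $\bar D$ vanishes at infinity. If $N(x)<\sqrt\delta$, the normal $u=(\frac12,1)$ gives $\bar D(x)\le\frac12+2.01\beta+o(1)$. Half the mass of $Q_0$ exceeds $\frac12+2.05\beta$, so (ii) holds.

Let $H$ be steep. If $b\le2\sqrt\delta$, then $Q_0(H)\ge\frac12+2.05\beta-o(1)$, which suffices for (iii). Otherwise take the diagonal halfplane $H'$ through $x$ with normal $(u_1,\pm1)$, the sign being that of $y$. Its parameter is at least $b-2\delta$. If $b<10$, then $h(b)=1$ and $R(H')\le R(H)+o(1)$. If $b\ge10$, then $R(H')=S'(H')=0$. In both cases (1) and (2) give $Q_0(H)-\bar D(x)\ge\beta h(b)/10$.

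Finally, rescale the configurations in (iv) by $1/T$. They form a compact set on which $(v,b)\ne(1,N(x))$. Indeed, a line with these parameters misses $B_{1/2}$ and crosses the opposite vertical at a height of absolute value at least $2$. Thus, before rescaling and for large $T$, we have $g(v)h(b_+)\ge(1+c_1)h(N(x))$ with an absolute $c_1>0$. Taking $c_0\le c_1/2$ in (2) proves (iv). •

A *pair* is a couple $(x,H)$ with $H$ flat and $x\in\partial H$. Its *line* is $\partial H$. It is *$\gamma$-optimal* for $Q$ if $Q(H)<D(x,Q)+\gamma$. A *limit pair* is a limit of $\gamma_k$-optimal pairs with $\gamma_k\to0$.

By (iii), only flat halfplanes matter for the depth of a member of $\mathcal Q$. Thus, for $Q,Q'\in\mathcal Q$, a $\gamma$-optimal pair for $Q'$ is $(\gamma+2\|Q'-Q\|)$-optimal for $Q$. By (ii) and (iii), for small $\gamma=\gamma(r)$, the pairs whose lines meet $B_r$ and which satisfy $Q_0(H)<\bar D(x)+\gamma$ lie in a compact set $\mathcal C_r$ of pairs. Consequently, among pairs whose lines meet a given compact set, any neighbourhood of the limit pairs contains the $\gamma$-optimal ones for small $\gamma$. This remains true after a small change of $Q$.

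We say that $P$ and $Q\in\mathcal Q$ are *matched*, with margin $\gamma>0$, if $P(H)=Q(H)$ for every pair with $\min(P(H),Q(H))<D(x,Q)+\gamma$. In that case the infimum of $P(H)$ over the flat halfplanes through $x$ is $D(x,Q)$.

**Lemma 2.3** *Let $P,Q$ be matched with margin $\gamma$. Let $Q'=Q+\mu\in\mathcal Q$ and $P'=P+\mu+\pi$, with $\|\mu\|,\|\pi\|\le\gamma/4$. Suppose that, for some $\gamma'>\|\pi\|$, we have $\pi(H)=0$ on all $\gamma'$-optimal pairs for $Q'$. Then $P',Q'$ are matched.*

PROOF.- Suppose that $\min(P'(H),Q'(H))<D(x,Q')+\min(\gamma/4,\gamma'-\|\pi\|)$. Then $\min(P(H),Q(H))<D(x,Q)+\gamma$, so $P'(H)-Q'(H)=\pi(H)$. The pair is therefore $\gamma'$-optimal for $Q'$, and $\pi(H)=0$. •

Call $Q\in\mathcal Q$ *regular* if $Q-Q_0$ is the sum of a smooth compactly supported density, finitely many atoms, and finitely many measures on vertical lines, subject to two conditions. The densities on these lines are compactly supported and smooth except at the atoms. Each atom $(t_0,y_0)$ lies on one of the lines and has a *spike*, meaning that the density there exceeds $c|y-y_0|^{-1/2}$ near $y_0$.

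An atom $z$ is *locked* if there is $\gamma>0$ with the following property. Let $G$ be a flat open halfplane with $z\in\partial G$ and $Q(G)<D(z,Q)+\gamma$. Then, with finitely many exceptions $G$, there are flat open halfplanes $G',G''$ through $z$, of the same type as $G$, one of smaller and one of larger slope, both of mass less than $Q(G)-\gamma$. Being locked is stable under small changes in $\|\cdot\|$.

**Lemma 2.4** *Let $(x,H)$ be a limit pair of a regular $Q$.*

*(a) If $\partial H$ contains no atom, no other limit pair has the same line.*

*(b) If $\partial H$ contains exactly one atom $z$, then $x=z$. If $z$ is locked then, with finitely many exceptions $H$, the slope of $H$ is a critical point of the mass of the halfplane rotating about $z$.*

PROOF.- Let $(x_k,H_k)\to(x,H)$ with $Q(H_k)-D(x_k,Q)\to0$.

(a) We have $Q(H)=\lim Q(H_k)\le D(x,Q)$, so $H$ is minimizing at $x$. By (ii), the line determines the type of $H$. Differentiating along the lines through $x=(t,y)$ gives $\partial_sQ(H)=t\,\partial_aQ(H)$. Since $\partial_aQ(H)\ne0$, the line also determines $t$.

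(b) Suppose that $x\ne z$. Rotate $H_k$ about $x_k$ until it misses $z$ by a small vertical distance $u$. Owing to the spike, it loses at least $c\sqrt u-o(1)$ on the vertical through $z$. Elsewhere it gains at most $Cu+o(1)$. This is a contradiction for small $u$.

So $x=z$. If $z\in H_k$ infinitely often, then $Q(H)\le D(z,Q)$ as in (a), and the slope is critical. Otherwise $D(x_k,Q)\to Q(G)\le D(z,Q)$, where $G$ is the interior of $H$. For large $k$ we then have $x_k\in H_k\subset G'\cup G''$, unless $G$ is exceptional. This gives $D(x_k,Q)<Q(G)-\gamma$, which is impossible. •

Let $Q$ be regular, and let $\mathcal N$ be a compact set of pairs whose lines avoid the atoms. Near $\mathcal N$, the mass of a halfplane rotating about $x$ has bounded second derivative and is at least $D(x,Q)$. Its first derivative at an $O(\eta)$-optimal pair is therefore $O(\sqrt\eta)$. Hence:

**(T)** *At an $O(\eta)$-optimal pair in $\mathcal N$, a rotation of size $O(\eta)$ about $x$ changes $Q(H)$ by $o(\eta)$, uniformly.*

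The next lemma borrows the principle of the pinhole screens of integral photography, where position behind the screen records direction.

**Lemma 2.5** *Let $Q$ and $\mathcal N$ be as above, let $\sigma>0$, and let $\ell$ be a vertical line containing no point $x$ of a pair in $\mathcal N$. One can add to $Q$ an arbitrarily small smooth density on a vertical segment arbitrarily near $\ell$ so that the following holds. For some $\gamma>0$ and some smooth function $s^*$, every $\gamma$-optimal pair in $\mathcal N$ satisfies $|s-s^*(a)|\le\sigma$, where $a$ is the height of its line at $\ell$.*

PROOF.- Let $v$ be a cut-off equal to $1$ near an interval containing all these heights. At distance $\theta/10$ to the right of $\ell$, add the density $c\,v(y)(1+\sin(\pi y/\theta))$, with $c$ small and fixed and $\theta\to0$. The oscillating part contributes $\mp(c\theta/\pi)\cos(\pi y/\theta)$ plus a constant, where $y$ is the crossing height. A rotation of size $O(\theta)$ reaches a minimum of this term. Apply (T) to the rest of the measure. It shows that $\theta^2$-optimal pairs have $a+s\theta/10=k\theta+o(\theta)$ for some integer $k$. As $|s|<3/2$, this forces $|a/\theta-k|\le1/4$. Take $s^*(a)=10(k-a/\theta)$ on these intervals. •

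We call the added measure a *screen*. We can now state the main result.

**Theorem 2.6** *Let $R$ be a probability on $\mathbb R^2$ with a smooth compactly supported density, and let $0<\varepsilon<1$. There are a discrete probability $P$ and a probability $Q\ge(1-\varepsilon)R$ such that $D(x,P)=D(x,Q)$ for every $x\in\mathbb R^2$.*

PROOF.- By affine invariance we may use the coordinates of Lemma 2.2. Put $r_1=1$. Given $r_n$, choose an integer $T_n\ge100r_n$ for which (iv) holds and $N(x)\le T_n/100$ on $\mathcal C_{r_n}$. Put $r_{n+1}=10T_n$. Let $M_n$ be the measure on the two walls $W^\pm(T_n)$ whose density is a constant $d_n>0$ times a cut-off equal to $1$ on $[-1.7T_n,1.7T_n]$. The $d_n$ will be chosen successively.

We say that two measures $P,Q$ of equal mass are *in state $n$* if the following hold.

**(I)** $Q$ is regular, and $P,Q$ are matched.

**(II)** $P$ is the sum of a continuous density bounded below by some $c(1+N)^{-3}$, finitely many atoms, and finitely many measures on vertical lines with densities continuous off finite sets. Outside $B_{r_n}$, both $Q-Q_0$ and the singular part of $P$ equal $M_n$.

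**(III)** Let $\bar P(H)$ be the mean of $P(H')$ over the parallel halfplanes $H'\subset H$ whose boundaries are within $\delta$ of $\partial H$. For each $r$, $\bar P(H)-\bar D(x)$ has a positive lower bound over the steep $H$ meeting $B_r$ and the $x\in\partial H$.

**(IV)** The atoms of $Q$ lie on the walls $W^\pm(T_m)$, $m<n$, and are locked if $m<n-1$. Each atom $z$ on $W^\pm(T_{n-1})$ has rational height. For such $z$, let $L(s)$ be the $Q$-mass of the open halfplane of either type through $z$ with slope $s$. For some $\gamma>0$, we have $|L'|\le d_n/(10T_n)$ within distance $\gamma$ of every $s$ with $L(s)<D(z,Q)+\gamma$.

The measures $P=Q=Q_0+M_1$ are in state $1$ when $d_1$ is small. Count the addition of $M_1$ as round $0$. The later rounds are given by the following lemma.

**Lemma 2.7** *One can pass from state $n$ to state $n+1$ in such a way that:*

*(a) no atom of $P$ loses mass, and the atomic mass of $P$ grows by at least $c_*P^c(B_{r_n})$, for an absolute $c_*>0$;*

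*(b) $P$ changes by at most $2^{-n}$ in $\|\cdot\|$;*

*(c) $Q$ changes only by the addition of an arbitrarily small mass in $B_{r_{n+2}}$, and by a rearrangement within $B_{r_{n+1}}$ of the mass on $W^\pm(T_n)$.*

We keep the mass added in round $n\ge0$ below $2^{-n-1}h_0(r_{n+2})$. Then all the measures $Q$ which occur, including the intermediate ones, belong to $\mathcal Q$.

Let $P_n,Q_n$ be the measures in state $n$. By (c), $Q_n$ converges in total variation to some $Q\in\mathcal Q$. By (a), $P_n^c(B_{r_n})\to0$. By (b), the sequence $P_n$ is tight, because the complement of $B_r$ is covered by four distant flat halfplanes. Hence $P_n^c(\mathbb R^2)\to0$, and $P_n$ converges in total variation to a discrete measure $P$ with the same mass as $Q$.

By (I), the infimum of $P(H)$ over the flat halfplanes through $x$ is $D(x,Q)$. By (III), the steep ones have $P(H)\ge\bar D(x)\ge D(x,Q)$. Thus the depths coincide. It remains to divide by the common mass, which lies in $[1,1+\varepsilon]$. •

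PROOF OF LEMMA 2.7.- Write $T=T_n$ and $d=d_n$. The walls are now $W^\pm(T)$, and $a,a'$ denote the heights of a line at the left and right walls. Flat lines meeting $B_{r_n}$ have $|a|,|a'|\le1.6T$.

We make finitely many changes. Each is taken small enough to preserve, with smaller margins, what has already been obtained. A *common* change is one made to both $P$ and $Q$. By Lemma 2.3, small common changes keep them matched. After creating common atoms, we add common spikes of very small mass to restore regularity.

*Step 1: locking the previous atoms.* Add $M_{n+1}$ to both measures, with $d_{n+1}$ so small that the bound in (IV) persists with $8$ in place of $10$. Choose a small rational $\eta$ such that the atoms on $W^\pm(T_{n-1})$ have heights in $\eta\mathbb Z$. Let $w_0$ be a cut-off supported in $[-1.7T,1.7T]$ and equal to $1$ near $[-1.6T,1.6T]$. As a common change, put $\frac d2\eta\,w_0(y)U(y/\eta)$ on both walls. The wall density stays non-negative, and equals $d/2$ for $|y|\le1.6T$.

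A flat open lower halfplane through one of those atoms, $z=(t_z,y_z)$, gains
$$\tfrac d2\eta\,(\{-a/\eta\}+\{-a'/\eta\}).$$
Since $(T-t_z)a+(T+t_z)a'=2Ty_z\in\eta\mathbb Z$, the sum in parentheses is either $0$ or at least $1/(2T)$. It is $0$ for $s\in\eta\mathbb Z$, and it is $0$ for only finitely many flat slopes.

Take any other slope at which $L$ is below $D(z,Q)$ plus a small margin. By (IV), the masses at the two adjacent multiples of $\eta$ are now smaller by at least $d\eta/(4T)-d\eta/(8T)$. Upper halfplanes behave in the same way. So $z$ is locked.

*Step 2: slicing $P$.* Put $\Lambda=d/100$, and let $\tau$ be a small absolute multiple of $\Lambda$. By (II), there is a finite sum of product measures $\mu_i(dt)v_i(y)dy$, supported in the interior of $B_{r_n}$, which is at most $\frac34P^c$ and has mass at least $\frac12P^c(B_{r_n})$. We may take each $v_i$ to be a cut-off equal to $1$ near a closed interval of length at least $\frac12\int v_i$.

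Approximate each $\mu_i$ by finitely many small point masses, and apply (M) to $P$. This changes the mass of no flat halfplane. After relabelling, $P$ has density at least $\tau_jv_j$ on each of $K\ge10$ distinct lines $\ell_j=\{t=t_j\}$, where $\tau_j\le\tau$. There are closed segments $J_j\subset\ell_j\cap B_{r_n}$, near which $v_j=1$, with
$$\sum_j\tau_j|J_j|\ge\tfrac14P^c(B_{r_n}),\tag{3}$$
the right side referring to the start of the round.

For $|t|\le T/100$ define
$$q(t)=\frac{T-t}{T+t},\qquad\lambda_j(t)=\frac{q(t)}{q(t)+q(t_j)}\in\left[\tfrac13,\tfrac23\right].$$
Let $F_j$ be the finite set of those $t$ for which $\lambda_j(t)$ is rational with denominator at most $4K$. It contains $t_j$. The sets $F_j$ are disjoint as soon as the ratios $q(t_i)/q(t_j)$, $i\ne j$, avoid a finite set depending on $K$. We arrange this by an arbitrarily small adjustment of the $t_j$. We also take the $t_j$ rational, with no atom of $Q$ on any $\ell_j$. Fix $\iota>0$ such that the open $3\iota$-neighbourhoods $I_j$ of the $F_j$ are disjoint.

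Steps 3 to 5 are now performed for $j=1,\dots,K$ in turn. We keep a finite union of closed segments $Z$, initially $\bigcup J_i$. We also maintain the following property before the $j$-th pass.

**(W)** *$P$ and $Q$ agree on the walls. For some $\gamma>0$, let $((t,y),H)$ be any $\gamma$-optimal pair whose line meets $Z$. At each of its two wall crossings which is not an atom, the wall density is at least*
$$\frac d2-\sum_{i<j}\Big(\frac{2\Lambda}K+3\Lambda1_{I_i}(t)\Big).$$

This holds for $j=1$. Since the $I_i$ are disjoint, the bound never falls below $d/2-5\Lambda=0.45d$, however large $K$ is.

*Step 3: preparing the nearly optimal pairs.* Add a small common density $c\,w_0$ to the right wall. For a flat halfplane rotating about a locked atom $z$, this adds $\pm c(T-t_z)$ to the derivative of its mass. The sets of critical slopes for different $c$ are disjoint. We can therefore choose $c$ so that they are Lebesgue null for all these atoms.

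Limit pairs whose lines meet $Z$ have $N(x)\le T/100$, so $x$ is locked if it is an atom. By Lemma 2.4(b), those of their lines which contain an atom meet $Z$ in a compact set of zero length. Remove from $Z$ finitely many relatively open intervals covering this set. In all $K$ passes together, we remove at most a quarter of each $J_i$.

By Lemma 2.4(a) and compactness, the limit pairs whose lines meet $Z$ now have a compact neighbourhood $\mathcal N$ with two properties. Its lines avoid the atoms of $Q$. Any two of its pairs with sufficiently close lines have the same type, and their points have abscissae differing by less than $\iota$.

From here on we describe what is done for lower pairs. The same is done simultaneously for upper pairs, with the formulas reflected by $y\mapsto-y$.

For a pair with $x=(t,y)$, put $\Delta=\operatorname{dist}(t,F_j)$. The second property of $\mathcal N$ gives smooth $[0,1]$-valued functions $\psi_0,\psi_1$ of the line, compactly supported in $|s|<2$, such that on $\mathcal N$:

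* $\psi_0+\psi_1=1$ for lower pairs;
* a pair with line in $\operatorname{supp}\psi_0$ is lower and has $\Delta>\iota$;
* a pair with line in $\operatorname{supp}\psi_1$ is lower and has $\Delta<2\iota$.

Let $C_1$ be a large absolute constant. Choose a smooth function $\chi$ on $\ell_j$, supported in $Z\cap J_j$, with
$$0\le\chi\le\tau_j/C_1,\qquad\int\chi\ge\tau_j|J_j|/(2C_1).\tag{4}$$

Now take $\sigma$ small, depending on $\mathcal N,\psi_0,\psi_1,\chi$. Add three common screens by Lemma 2.5: one at each wall for $\mathcal N$, and one at $\ell_j$ for $\mathcal N\cap\{\Delta\ge\iota\}$. The first two can be taken within distance $1$ of the walls, and the third inside $B_{T/2}$.

Let $\mathcal S$ be the closure of the set of $\gamma$-optimal pairs whose lines meet $Z$. We take $\gamma$ so small that $\mathcal S\subset\mathcal N$, the conclusions of Lemma 2.5 hold on $\mathcal S$, and (W) applies.

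Two pairs of $\mathcal S$ which cross a wall at the same point have slopes within $2\sigma$. So they have the same type, and abscissae differing by less than $\iota$. On each wall we can therefore choose cut-offs $w,v$ such that:

* $w=1$ near the crossings of the lower pairs of $\mathcal S$;
* $v=1$ near the crossings of those with $\Delta\le2\iota$, and $v=0$ at the crossings of those with $\Delta\ge3\iota$;
* their supports avoid the atoms, lie where the wall density exceeds $d/4$, and are disjoint from the supports chosen for upper pairs.

*Step 4: steering the nearly optimal pairs.* Let $\eta$ be a new rational parameter tending to $0$, with everything chosen so far fixed. Put
$$\alpha=\frac{T-t_j}{2T},\qquad A=\frac{\alpha a}\eta,\qquad A'=\frac{(1-\alpha)a'}\eta .$$
The height of the line at $\ell_j$ is $y_j=\eta(A+A')$. Rotation about $(t,y)$ keeps $\lambda A+(1-\lambda)A'$ constant, where $\lambda=\lambda_j(t)$.

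Make the following common change. Put $\Lambda\eta\,w(a)U(A)^2$ on the left wall and $\Lambda\eta\,w(a')U(A')^2$ on the right wall. Then spread the part $\frac\Lambda2v(y)dy$ of each wall with width $\eta/\sigma$. The wall density falls by at most $3\Lambda$, so it stays non-negative. Call the result $Q'$. Near the lower pairs of $\mathcal S$,
$$Q'(H)=Q(H)+\Lambda\eta E+O(\eta^2),\qquad E=U(A)^2+U(A')^2 .$$

Let $0<\kappa\le1/100$, and consider a lower pair which is $\kappa\Lambda\eta$-optimal for $Q'$ and whose line meets $Z$. For small $\eta$ it lies in $\mathcal S$. We claim that
$$U(A)+U(A')\le1,\qquad U(A),U(A')\le0.9,\tag{5}$$
$$E\le\frac1{2K^2}+\kappa+o(1)\quad\text{if }\Delta\ge\iota.\tag{6}$$

Put $\nu^2=\lambda^2+(1-\lambda)^2\in[\frac12,1]$. Let $(m,m')$ be an integer point at bounded distance from $(A,A')$, with
$$e=\lambda(m-A)+(1-\lambda)(m'-A')>0 .$$
A rotation of size $O(\eta)$ takes $(A,A')$ to $(m,m')-e\nu^{-2}(\lambda,1-\lambda)$, where the value of $E$ is at most $e^2/\nu^2$. By (T), our pair therefore satisfies
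$$E\le e^2/\nu^2+\kappa+o(1).\tag{7}$$

The point $(\lfloor A\rfloor+1,\lfloor A'\rfloor+1)$ has $e=e_0:=\lambda U(A)+(1-\lambda)U(A')$, and $E\ge e_0^2/\nu^2$ by the Cauchy–Schwarz inequality. Let $\lambda_*=\min(\lambda,1-\lambda)$. If $e_0>\lambda_*$, an adjacent integer point has $e=e_0-\lambda_*>0$. Then $e_0^2-e^2\ge\lambda_*^2\ge1/9$, contradicting (7). Hence $e_0\le\lambda_*$, which gives the first part of (5). Now (7) gives $E\le\frac12+\kappa+o(1)$, and the second part follows.

If $\Delta\ge\iota$, the group $\lambda\mathbb Z+(1-\lambda)\mathbb Z$ has no gap as long as $1/(4K)$. The corresponding values of $\lambda$ form a compact set. So there is an integer point at uniformly bounded distance with $0<e\le1/(2K)$, and (7) gives (6).

Take $\kappa=1/(4K^2)$ in (6). If $t\notin I_j$, then $U(A),U(A')\le1/K$ and $v=0$ at both crossings. The density there has fallen by at most $2\Lambda/K$. This proves (W) for $j+1$.

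*Step 5: creating atoms in $P$ alone.* With the same $\eta$, put
$$\eta\chi(y)\big(U(y/\eta)-\tfrac12\big)$$
on $\ell_j$. This creates atoms of masses $\eta\chi(k\eta)$, whose sum tends to $\int\chi$. It lowers the density on $\ell_j$ by $\chi+O(\eta)$. An upper halfplane gains $\eta\chi(y_j)(U(-y_j/\eta)-\frac12)$, so this one change serves both types.

Next spread $\frac{\tau_j}2v_j(y)dy$ from $\ell_j$ with width $\eta/\sigma$, and cancel the effect of the spreading on flat halfplanes by (M). This too is done once for both types. The density on $\ell_j$ stays non-negative.

Fix a smooth $1$-periodic $\varphi$ with $\varphi(u)=U(u)$ whenever $U(u)\le0.9$, and a cut-off $\omega$ equal to $1$ on $[-1,1]$. On each wall let $\zeta$ be a cut-off supported in the interior of $\{v=1\}$, and equal to $1$ at the crossings of the lower pairs of $\mathcal S$ with $\Delta\le2\iota$. With $s^*$ taken from the relevant screen, define
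$$\Psi_0=\chi(y_j)\psi_0\,\omega\Big(\frac{s-s^*(y_j)}\sigma\Big),\qquad\Psi_1=\chi(y_j)\psi_1\,\zeta(a)\,\omega\Big(\frac{s-s^*(a)}\sigma\Big).$$
Define $\Psi_1'$ like $\Psi_1$, at the right wall. On $\mathcal S$ we have $\Psi_0=\chi\psi_0$ and $\Psi_1=\Psi_1'=\chi\psi_1$. Add to $P$ the three signed densities which Lemma 2.1 associates with
$$-\eta\Psi_0\big(\varphi(A+A')-\tfrac12\big),\qquad-\eta\Psi_1\big(\varphi(A)-\tfrac14\big),\qquad-\eta\Psi_1'\big(\varphi(A')-\tfrac14\big).$$

We check that $P$ remains positive. For each term, use as coordinates the slope and the height at the relevant vertical line. For a fixed height, the amplitude is supported on an $s$-interval of length $O(\sigma)$, and the factor $\zeta$ is constant. As $\sigma$ was chosen after $\chi,\psi_0,\psi_1$, the hypothesis of Lemma 2.1(b) holds with $C\tau_j/C_1$ in place of $\tau$, where $C$ is absolute.

The three periods lie between $\eta$ and $3\eta$, so the three kernels are at most $Ck_{\eta/\sigma}$. For $C_1$ large, the main terms in Lemma 2.1(b), for both types together, are dominated by the masses spread from $\ell_j$ and from the walls. The terms $o(1)(1+N)^{-3}$ are absorbed by the lower bound in (II).

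Let $\pi$ be the total change made in this step. It has mass $0$, and $\|\pi\|\le C\tau\eta<\Lambda\eta/100$ by the choice of $\tau$. Consider a pair which is $(\Lambda\eta/100)$-optimal for $Q'$. If its line misses $\operatorname{supp}\chi$, then $\pi(H)=0$. Otherwise it lies in $\mathcal S$, and by symmetry we may assume that it is lower. Then
$$\pi(H)=\eta\chi(y_j)\Big[U(A+A')-\psi_0\,\varphi(A+A')-\psi_1\big(\varphi(A)+\varphi(A')\big)\Big].$$
By (5),
$$U(A+A')=U(A)+U(A')=\varphi(A)+\varphi(A').$$
Where $\psi_0\ne0$, (6) shows that this number is below $0.9$, so it also equals $\varphi(A+A')$. Hence $\pi(H)=0$. By Lemma 2.3, applied to Steps 4 and 5 together, the new measures are matched. We add spikes at the new common atoms and pass to $j+1$.

*Step 6: the new state.* After $K$ passes, (a) follows from (3) and (4). Properties (b), (c), (I) and (II) hold by construction.

For (III), note that $\bar P(H)$ is the integral of a bounded function with Lipschitz constant $1/\delta$. Each change to $P$ was an addition of positive mass, a weakly small move within a bounded set, or a signed measure arbitrarily small on all halfplanes. Changes of the last two kinds vanish on halfplanes missing some bounded set. So (III) persists.

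It remains to verify (IV) for an atom $z$ on the present walls. Its height is rational. By (iii) and (iv), the slopes with $L(s)<D(z,Q)+\gamma$, for small $\gamma$, give flat lines which miss $B_{T/2}$ and stay away from the opposite wall. The same holds within a distance of those slopes which depends only on $Q_0$ and $T$.

On these slopes $L=L_0+L_1$, where $L_0$ comes from $Q_0+M_{n+1}$ and has second derivative bounded uniformly in $z$. The only contributions to $L_1'$ come from the screens and spread masses beside the wall of $z$. Each is bounded by its maximal vertical density times its mean distance from that wall. If $m$ is the mass of $z$, then $L(s)<\inf L+m+\gamma$. Taylor's formula gives
$$|L'|\le2\sup|L_1'|+C\sqrt{m+\gamma}$$
within distance $\gamma$ of $s$. The constants $C$ and $d_{n+1}$ were fixed before all the screens and all the periods $\eta$ of this round. Taking those small enough, and then $\gamma$ small, makes the right side less than $d_{n+1}/(10T_{n+1})$. •

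**Corollary 2.8** *(a) Every absolutely continuous probability on $\mathbb R^2$ is a limit in total variation of probabilities having the Tukey depth of a discrete probability.*

*(b) For $p\ge2$ and $\varepsilon>0$ there are probabilities $P,Q$ on $\mathbb R^p$ with the same Tukey depth, where $P$ is discrete and the atoms of $Q$ have total mass at most $\varepsilon$. Almost surely, they also have the same random Tukey depth based on an infinite sequence of independent uniform directions.*

PROOF.- Smooth compactly supported densities are dense in $L^1$, which gives (a). For (b), place the measures of Theorem 2.6 in a plane of $\mathbb R^p$. Their depths are unchanged on that plane and vanish off it. The mass of a closed halfspace through $x$ is upper semicontinuous in its normal. So its infimum over any dense set of directions is the Tukey depth. •

Our last result shows that the correction of $R$ must contain atoms. We use [4, Theorem 3(ii)]: an atom $z$ of $P$ is an extreme point of $\{D(\cdot,P)\ge\beta\}$ whenever $D(z,P)-P(\{z\})<\beta\le D(z,P)$. The sets $G\cup S\cup\{z\}$ below are the flag halfspaces of [8].

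**Theorem 2.9** *Let $P,Q$ be probabilities on $\mathbb R^2$ with the same Tukey depth, and suppose that $Q$ has no atoms. Then*
$$\sum_zP(\{z\})\le\frac12\sum_{\ell\text{ a line}}Q(\ell)\le\frac12 .$$

PROOF.- Write $D$ for the common depth. Let $G$ be an open halfplane, $z\in\partial G$, and let $S$ be an open ray of $\partial G$ starting at $z$. Slightly rotating $G$ towards $S$ shows that
$$D(z)\le Q(G\cup S\cup\{z\})=Q(G)+Q(S).\tag{8}$$
For a line $\ell$, let $m_\ell$ be the smaller of the $Q$-masses of its two open sides. By (8), $D\le m_\ell+Q(\ell)/2$ on $\ell$.

Let $z$ be an atom of $P$, and let $D(z)-P(\{z\})<\beta<D(z)$. Take any line through $z$. Since $z$ is extreme in $\{D\ge\beta\}$, one open ray $S$ of that line contains points $x_k\to z$ of depth less than $\beta$. Choose halfplanes $H_k$ with $x_k\in\partial H_k$ and $Q(H_k)<\beta$. They miss $z$, so they contain the part of $S$ beyond $x_k$.

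A subsequence converges to a halfplane through $z$, whose interior $G$ has $Q(G)\le\beta$ by Fatou's lemma. If $\partial G$ were the chosen line, Fatou's lemma would also give $Q(G)+Q(S)\le\beta$, contradicting (8). As the chosen line was arbitrary, at least two lines $\ell$ through $z$ satisfy
$$m_\ell\le\beta<m_\ell+Q(\ell)/2.\tag{9}$$

A line contains at most two extreme points of a convex set. Thus, for each $\beta$, the number of atoms with $D(z)-P(\{z\})<\beta<D(z)$ is at most the number of lines satisfying (9). Since $Q$ has no atoms, only countably many lines have positive mass, and these masses add up to at most $1$. Integration in $\beta$ finishes the proof. •
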